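# The Number of Coin Tosses Needed for Wide Range No-Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a finite sequential decision problem with no dominant action, a decision maker faces a fixed, unknown sequence of states and may toss at most $B(n)$ fair coins during the first $n$ stages. It is shown that Lehrer's wide range no-regret theorem holds under this restriction if and only if $\sum_n 2^{-B(n)}<\infty$. The condition is already necessary for the conditional version of the Hart and Mas-Colell theorem. When activeness depends only on past states, as in the Hart and Mas-Colell theorem itself, the exact condition is $\sum_n 2^{-B(n)}/n<\infty$. Thus about $\log n$ tosses are needed in the first case, and about $\log\log n$ in the second. For countable sets of alternatives whose activeness may depend on past actions but not on the current one, the exact condition is that $\sum_n 2^{-B(n)}/L_k(n)<\infty$ for every iterated logarithm $L_k$.

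Journal of Economic Literature classification: C72, D81, D83

## 1. Introduction

Lehrer (2003) compares a strategy with *alternatives*. An alternative consists of a scheme for replacing the actions taken and of an activeness function, which selects the stages where the comparison is made. He proved that for every distribution over alternatives, one strategy has no regret against almost all of them, whatever the sequence of states. This contains the theorems of Hannan (1957), Fudenberg and Levine (1999) and Hart and Mas-Colell (2000).

Lehrer also observed that his theorem strengthens the last of these. Hart and Mas-Colell divide the regret from having played $a$ rather than $b$ by the total number of stages. Lehrer divides it by the number of stages in which $a$ was played. We call this the conditional version.

The strategies in all these theorems may randomize at every stage. Unless some action is best in every state, randomization cannot be removed altogether. This paper determines how far it can be reduced in such problems. The decision maker is allowed at most $B(n)$ fair coin tosses in the first $n$ stages. As in Lehrer's model, regret must vanish almost surely at every fixed sequence of states.

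The answer depends on what the activeness functions observe.

| Activeness may depend on | Range of alternatives | Necessary and sufficient condition |
|---|---|---|
| past states | any distribution | $\sum_n 2^{-B(n)}/n<\infty$ |
| past states and past actions | any countable set | $\sum_n 2^{-B(n)}/L_k(n)<\infty$ for every $k$ |
| the past and the current action | any distribution | $\sum_n 2^{-B(n)}<\infty$ |

Here $L_k$ is the $k$-fold iterated logarithm. The first condition is already necessary for the Hart and Mas-Colell theorem, and the third for its conditional version. The change of denominator therefore increases the required number of tosses exponentially. Once it has been made, the passage from these finitely many alternatives to the entire wide range theorem requires no further tosses.

Section 2 sets up the model and Section 3 illustrates the two extreme thresholds. Earlier work is discussed in Section 4, and the results are stated in Section 5. Section 6 prepares the constructions, which are carried out in Section 7. The lower bounds are proved in Section 8, and Section 9 has some final remarks.

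## 2. The Model

The set of states $\Omega$ and the set of actions $A$ are finite, and the payoff function is $u:\Omega\times A\to[0,1]$. At stage $n$ the decision maker takes an action $a_n$ and then observes the state $\omega_n$. The history $h_n$ lists the first $n$ states and actions. We write $\omega=(\omega_1,\omega_2,\dots)$ for a sequence of states and $\theta$ for a single state.

An *alternative* is a pair $\alpha=(g,I)$. For each history $h$ and action $a$, the replacing scheme gives an action $g(h,a)$, and the activeness function gives a number $I(h,a)\in\{0,1\}$. The set of alternatives carries the product $\sigma$-field. Put
$$r(h,a,\theta)=I(h,a)\big[u(\theta,g(h,a))-u(\theta,a)\big].$$
Along a play, write $I_n=I(h_{n-1},a_n)$ and $r_n=r(h_{n-1},a_n,\omega_n)$, and let
$$N_n=\sum_{t\le n}I_t,\qquad R_n=\sum_{t\le n}r_t .$$

**Definition.** A *budget* is a nondecreasing function $B:\mathbb N\to\{0,1,2,\dots\}$. A *seed* is an element of $\{0,1\}^{\mathbb N}$, drawn from the fair coin measure $P$. A *$B$-strategy* determines $a_n$ as a function of $\omega_1,\dots,\omega_{n-1}$ and of the first $B(n)$ bits of the seed.

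By Kuhn's theorem, a $B$-strategy is equivalent to a behavior strategy of the kind Lehrer considers. A *cylinder of length $\ell$* is the set of seeds with $\ell$ prescribed initial bits. The $P$-measure of a set of seeds is called its *mass*.

**Definition.** A strategy is *as good as* $\alpha$ at $\omega$ if, for almost every seed, $N_n\to\infty$ implies $\limsup R_n/N_n\le0$. A seed *has regret $\delta$* against $\alpha$ at $\omega$ if $N_n\to\infty$ and $\limsup R_n/N_n\ge\delta$.

The first of these notions is Lehrer's.

**Definition.** An alternative is *predictable* if $I(h,a)$ does not depend on $a$. It is *exogenous* if $I(h,a)$ depends only on the sequence of states in $h$. Neither notion restricts $g$.

An action is *dominant* if it maximizes $u(\theta,\cdot)$ for every $\theta$. Playing such an action constantly is as good as every alternative, and requires no tosses.

Logarithms are to base 2. We put $L_1(x)=\max\{1,\log x\}$ and $L_{k+1}=L_1\circ L_k$.

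## 3. Examples

Let $g_{a,b}$ replace $a$ by $b$ and leave the other actions unchanged. Let $\mathbf 1$ be always active, and let $I_a$ be active exactly when the current action is $a$. The alternatives $(g_{a,b},\mathbf 1)$ are exogenous, and so is any alternative that is active on a set of dates fixed in advance. An alternative that is active whenever the previous action was $a$ is predictable. The alternatives $(g_{a,b},I_a)$ are not predictable.

To see informally where the thresholds come from, consider the *matching problem*: $\Omega=A=\{0,1\}$, and the payoff is 1 if the action equals the state and 0 otherwise.

Suppose first that regret is divided by $n$. Between stages $n$ and $4n$, nature can contradict every action of one cylinder of length $B(4n)$. There are about $\log n$ disjoint intervals of this kind before stage $n$. The critical number of cylinders is therefore about $\log n$.

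Now suppose that regret is conditional. Nature knows the strategy, though not the seed. It can choose state 0 whenever *some* seed would play 1, and state 1 otherwise. Then every use of action 1 is a mistake. Yet if no seed plays 1 in most stages, action 0 is usually a mistake. So some seed must try action 1 in a positive fraction of the stages, and each of these trials involves a mass of at least $2^{-B(n)}$. Almost every seed can afford only finitely many trials. This suggests the series $\sum 2^{-B(n)}$.

## 4. Existing Related Results

### 4.1 No-Regret Theorems

The following two results place no limit on randomization.

**Theorem (Hart and Mas-Colell, 2000).** *Some strategy is as good as every $(g_{a,b},\mathbf 1)$ at every $\omega$.*

**Theorem (Lehrer, 2003).** *For every distribution $\mu$ over alternatives, some strategy is, at every $\omega$, as good as $\mu$-almost every alternative.*

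Remark 3 of Lehrer's paper records the case of the alternatives $(g_{a,b},I_a)$. Blum and Mansour (2007) give finite-horizon regret bounds for finite families of time selection functions and replacing schemes. See Perchet (2013) for a survey.

### 4.2 Bounded Randomness in Repeated Games

Neyman and Okada (2000, 2009) study players with bounded strategic entropy or with slowly growing sets of pure strategies. Hubáček, Naor and Ullman (2015) show that in a large class of $n$-stage games, approximate equilibrium requires a number of random bits linear in $n$. In these papers the opponent reacts to the realized actions. A fixed sequence of states cannot do so, and the thresholds found here are far smaller.

### 4.3 Derandomization against a Fixed Sequence

Kalai and Vempala (2005), following Hannan, note that one random perturbation can be reused at all stages when expected regret at a fixed sequence is the criterion.

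For a known horizon $n$, the sampling argument of Newman (1991) replaces any mixed strategy by a uniform mixture of $O(n/\varepsilon^2)$ pure ones, changing the probability of failure at each sequence by at most $\varepsilon$. Mikkelsen (2015) discusses the corresponding bound for online algorithms with advice, and constructs a problem for which it is essentially tight.

The order $\log n$ is thus a natural upper bound. These arguments do not give lower bounds for regret, or exact conditions over an infinite horizon. We know of no earlier results of either kind for fixed sequences and unbounded budgets.

## 5. Three Exact Conditions

In all three theorems, $B$ is an arbitrary budget.

**Theorem 1.** *Suppose that no action is dominant. The following are equivalent.*

*(a) $\sum_n 2^{-B(n)}<\infty$.*

*(b) For every distribution $\mu$ over alternatives, some $B$-strategy is, at every $\omega$, as good as $\mu$-almost every alternative.*

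*(c) Some $B$-strategy is as good as every $(g_{a,b},I_a)$ at every $\omega$.*

**Theorem 2.** *Suppose that no action is dominant. The following are equivalent.*

*(a) $\sum_n 2^{-B(n)}/n<\infty$.*

*(b) For every distribution $\mu$ over exogenous alternatives, some $B$-strategy is, at every $\omega$, as good as $\mu$-almost every alternative.*

*(c) Some $B$-strategy is as good as every $(g_{a,b},\mathbf 1)$ at every $\omega$.*

**Theorem 3.** *Suppose that no action is dominant. The following are equivalent.*

*(a) $\sum_n 2^{-B(n)}/L_k(n)<\infty$ for every $k\ge1$.*

*(b) For every countable set of predictable alternatives, some $B$-strategy is as good as all its members at every $\omega$.*

*(c) The same holds for every finite set of predictable alternatives.*

In each theorem (b) plainly implies (c). Section 7 proves that (a) implies (b), and Section 8 that (c) implies (a).

**Remark 1.** When (a) fails, the proofs give failure with probability one. There are a finite set of alternatives as in (c), and a number $\delta>0$ depending only on $u$, with the following property. For every $B$-strategy there is a sequence $\omega$ at which almost every seed has regret $\delta$ against one of these alternatives.

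**Remark 2.** Fix $\varepsilon>0$, and round the following expressions up, for large $n$. The budget $\log n+(1+\varepsilon)\log\log n$ suffices in Theorems 1 and 3, whereas $\log n+\log\log n$ suffices in neither. In Theorem 2, $(1+\varepsilon)\log\log n$ suffices and $\log\log n$ does not.

**Remark 3.** The conditions of Theorems 1 and 3 are different. Take increasing powers of two $n_j$ with $L_j(n_j)\ge2^j$, and let $B(n)=\log n_{j+1}$ for $n_j<n\le n_{j+1}$. Each of these blocks contributes between $1/2$ and $1$ to $\sum2^{-B(n)}$. For $j\ge k$ it contributes at most $2^{-j}$ to $\sum 2^{-B(n)}/L_k(n)$.

## 6. Approachability on Average over the Seeds

We use the quadratic potential of Blackwell (1956) and Lehrer (2002). The approachability inequality will be required only on average over the seeds, and only up to a summable error.

Fix $\mu$. Give each alternative an integer *offset* $d\ge1$, and write $D_n=d+N_n$. All offsets equal 1 except in Section 7.3. For a history $h$, let $R(h)$ and $N(h)$ be the totals accumulated along $h$, and define
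$$G(h,a,\theta)=\int\frac{2R(h)^+\,r(h,a,\theta)}{(d+N(h)+1)^2}\,d\mu .$$
Since $R(h)^+\le N(h)$,
$$|G(h,a,\theta)|\le\int\frac{2I(h,a)}{d+N(h)+1}\,d\mu\le1. \tag{1}$$
Along a play put $G_n=G(h_{n-1},a_n,\omega_n)$. As $r_n=0$ unless $I_n=1$, we have $G_n=\int 2R_{n-1}^+r_nD_n^{-2}\,d\mu$. The symbol $E$ denotes expectation over the seed.

**Lemma 1.** *If $\sup_n\sum_{t\le n}EG_t<\infty$ at $\omega$, then the strategy is as good as $\mu$-almost every alternative at $\omega$.*

**Proof.** Let $Z_n=(R_{n-1}^+)^2(D_{n-1}^{-2}-D_n^{-2})\ge0$. From $(R_n^+)^2\le(R_{n-1}^++r_n)^2$ we get
$$\frac{(R_n^+)^2}{D_n^2}-\frac{(R_{n-1}^+)^2}{D_{n-1}^2}+Z_n\le\frac{2R_{n-1}^+r_n}{D_n^2}+\frac{I_n}{D_n^2}.$$
The last terms sum to at most 1. Summing over stages and integrating gives $E\int\sum_nZ_n\,d\mu<\infty$. Hence, for $\mu$-almost every alternative, $\sum Z_n<\infty$ almost surely.

Suppose that $\sum Z_n<\infty$ and $D_n\to\infty$, and fix $\varepsilon>0$. If $R_m\ge\varepsilon D_m$, let $m'$ be the first stage with $D_{m'}>(1+\varepsilon/2)D_m$. Since $|r_t|\le D_t-D_{t-1}$, we have $R_t\ge\varepsilon D_m/2$ for $m\le t<m'$. Therefore
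$$\sum_{t=m+1}^{m'}Z_t\ge(\varepsilon/2)^2\big(1-(1+\varepsilon/2)^{-2}\big).$$
The tails of $\sum Z_t$ tend to zero, so this happens for only finitely many $m$. ∎

The next lemma combines Lehrer's balancing step with the Shapley–Folkman argument (Starr, 1969).

**Lemma 2.** *Let $\mathcal Q$ be a finite partition of the seeds into cylinders, and attach a history $h_c$ to each $c\in\mathcal Q$. There are mixed actions $p_c$, all but at most $|\Omega|$ of them pure, such that*
$$\sum_{c\in\mathcal Q}P(c)\sum_{a}p_c(a)G(h_c,a,\theta)=0\quad\text{for every }\theta\in\Omega. \tag{2}$$

**Proof.** For a fixed history $h$ we can write
$$G(h,a,\theta)=\sum_bw(a,b)\big[u(\theta,b)-u(\theta,a)\big],$$
where the numbers $w(a,b)\ge0$ do not depend on $\theta$. A stationary distribution $p$ of the continuous-time Markov chain with rates $w$ satisfies $\sum_ap(a)G(h,a,\theta)=0$ for all $\theta$.

The families $(p_c)$ that satisfy (2) thus form a nonempty polytope. It is defined by $|\mathcal Q|+|\Omega|$ linear equations in nonnegative variables, so a vertex has at most $|\mathcal Q|+|\Omega|$ positive coordinates. Each $p_c$ has at least one. Hence at most $|\Omega|$ of them have more than one. ∎

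We call $c$ *mixed* if $p_c$ is not pure.

## 7. The Proofs of Sufficiency

Knowing the past states, the decision maker can compute the history that each seed would have produced. Each construction uses these histories to assign an action to every seed. The action played is the one assigned to the true seed.

### 7.1 Theorem 1

At stage $n$, apply Lemma 2 to the cylinders of length $B(n)$. The history $h_{n-1}$ is constant on each of them. A cylinder with a pure $p_c$ plays that action, and a mixed cylinder plays an arbitrary action.

By (1), this changes the left side of (2) by at most $2|\Omega|2^{-B(n)}$. Thus $EG_n\le2|\Omega|2^{-B(n)}$, whatever $\omega_n$ is. Under (a), Lemma 1 applies at every $\omega$. ∎

### 7.2 Theorem 2

Use the same strategy, and fix $\omega$. For an exogenous alternative, $I_n$ and $N_n$ depend neither on the seed nor on the action. So (1) gives
$$EG_n\le4|\Omega|\,2^{-B(n)}\int\frac{I_n}{1+N_n}\,d\mu .$$
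The $j$-th active stage of an alternative is at least $j$, and $B$ is nondecreasing. Hence the right sides sum to at most $4|\Omega|\sum_j2^{-B(j)}/j$, and Lemma 1 applies. ∎

### 7.3 Theorem 3

Here the strategy keeps some tosses in reserve, and spends them only on mixed cylinders.

*Parameters.* Let $S_k$ be the sum of the $k$-th series in (a). Choose $\eta_k>0$ with $\sum\eta_k\le1$ and $\sum\eta_kS_k<\infty$, and define
$$\frac1{\psi(n)}=\sum_k\frac{\eta_k}{L_k(n)},\qquad e(n)=\frac{2^{-B(n)}}{\psi(n)} .$$
Then $e$ is nonincreasing and summable, so $ne(n)\to0$. Also $1\le\psi\le L_{k+1}/\eta_{k+1}$, so for every $k$ we have $\psi(n)\le L_k(n)$ when $n$ is large.

Let $F(y)=y(4y)^{2y}$ for $y\ge1$, and let $F^K$ be its $K$-th iterate. Since $F(y)\le2^{2^y}$ for large $y$, we have $F^K(\psi(n))\le F^K(L_{2K+1}(n))\le\log n$ for large $n$. We may therefore choose $n_1<n_2<\cdots$ such that
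$$F^K(\psi(n))\,e(n)<1\quad\text{for all }n\ge n_K. \tag{3}$$
Enlarging the given set if necessary, list it as $\alpha_1,\alpha_2,\dots$. Give $\alpha_i$ probability $2^{-i}$ and an offset $d_i\ge\max\{2^i,1/e(n_i)\}$. Superscripts will refer to this list.

*The strategy.* We maintain a finite partition $\mathcal Q_n$ into cylinders on which $h_n$ is constant, starting with the trivial partition $\mathcal Q_0$. At stage $n$ apply Lemma 2 to $\mathcal Q_{n-1}$. A cylinder with a pure $p_c$ plays that action. A mixed cylinder on which no alternative is active has $G=0$, and plays any action.

For any other mixed cylinder $c$, let $m=P(c)$. Let $D$ be the least value of $D^i_n$ among the alternatives active on $c$ at this stage. By predictability, $D$ is known before the action is chosen. By (1), $|G(h_c,\cdot,\cdot)|\le2/D$. Let $j\ge0$ be the least integer with
$$2^j\ge\min\Big\{D,\frac m{D\,e(n)}\Big\}.$$
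Divide $c$ into $2^j$ equal subcylinders. Assign actions to them so that the proportion playing each $a$ is within $2^{-j}$ of $p_c(a)$. These divisions produce $\mathcal Q_n$.

*The regret.* The rounding on $c$ changes the left side of (2) by at most
$$m\,|A|\,2^{-j}\cdot\frac2D\le2|A|\Big(\frac m{D^2}+e(n)\Big).$$
Consequently
$$EG_n\le2|A|\,E\sum_i\frac{I^i_n}{(D^i_n)^2}+2|A||\Omega|\,e(n).$$
Along every play $\sum_nI_n^i(D_n^i)^{-2}\le1/d_i\le2^{-i}$. So Lemma 1 applies.

*The budget.* When $j\ge1$, call the division a *cut of value $D$*, and charge it to one alternative that attains the minimum $D$. A cut at stage $t$ has three properties.

1. It divides the mass by less than $2D$.
2. It leaves cylinders of mass greater than $De(t)/2$.
3. If it is charged to $\alpha_i$, then $t>n_i$. Indeed, $1\ge m>De(t)>e(t)/e(n_i)$.

Fix $\omega$, a seed and a stage $n$, and let $m_n$ be the mass of the seed's cylinder in $\mathcal Q_n$. We must show that $m_n\ge2^{-B(n)}$. Suppose instead that $m_n<\psi(n)e(n)$.

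Let $K\ge1$ be the number of alternatives charged with cuts of this seed's cylinders up to stage $n$. One of them has index at least $K$, so $n>n_K$. Order them by the dates of their last cuts, most recent first, and let $v_1,\dots,v_K$ be the values of these last cuts.

An alternative is active whenever it is charged. The values of its successive cuts are therefore strictly increasing integers. By property 1, all the cuts of the $i$-th alternative together divide the mass by at most $(2v_i)^{v_i}$. Put
$$y_0=\psi(n),\qquad y_i=y_{i-1}(2v_i)^{v_i}.$$
After the last cut of the $i$-th alternative, only the first $i-1$ are charged. The mass just after that cut is thus less than $y_{i-1}e(n)$. By property 2 and the monotonicity of $e$, it exceeds $v_ie(n)/2$. Hence $v_i<2y_{i-1}$, and so $y_i\le F(y_{i-1})$.

The initial mass was 1. It follows that
$$1\le m_n\prod_{i\le K}(2v_i)^{v_i}<y_K\,e(n)\le F^K(\psi(n))\,e(n),$$
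contrary to (3). Thus every cylinder of $\mathcal Q_n$ has length at most $B(n)$, and we have a $B$-strategy. ∎

## 8. The Proofs of Necessity

In each proof we assume that (a) fails and fix a $B$-strategy. The past states determine the current action of every seed. Nature's choices will depend on this whole assignment, but never on which seed was drawn.

### 8.1 Theorem 1

The idea of punishing every use of a rare action resembles the adversaries used for apple tasting (Helmbold, Littlestone and Long, 2000). Here it is applied to all seeds at once.

Choose a distribution $q$ over $\Omega$ under which actions with different payoff vectors have different expected payoffs. The set $A_0$ of best replies to $q$ then consists of actions with one common payoff vector. Since they are not dominant, there is a state $\theta^*$ at which none of them is optimal. Hence there are $\delta\in(0,1]$ and $\beta:A\to A$ such that
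$$u(\theta^*,\beta(a))-u(\theta^*,a)\ge\delta\quad(a\in A_0),\qquad u(q,\beta(a))-u(q,a)\ge\delta\quad(a\notin A_0).$$
Call the use of an action outside $A_0$ a *trial*.

*Nature's rule.* Each stage is either *punishing*, with the state freshly drawn from $q$, or *quiet*, with state $\theta^*$. Stage 1 is quiet. The later stages are divided into phases $k=1,2,\dots$.

Suppose that phase $k$ begins after stage $n_0$. A seed is *live* at a stage of the phase if it has made fewer than $kn_0$ trials in the earlier stages of the phase. A stage is punishing if and only if some live seed makes a trial in it. Let $x$ and $y$ count the punishing and the quiet stages of the phase so far. The phase ends as soon as
$$y\ge k(n_0+x). \tag{4}$$

*Every phase ends.* At a punishing stage $n$, the live seeds that make a trial form a nonempty union of cylinders of length $B(n)$. Each seed makes at most $kn_0$ trials while live. Taking expectations,
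$$\sum_{n\text{ punishing in phase }k}2^{-B(n)}\le kn_0. \tag{5}$$
If (4) never holds, then $n=n_0+x+y<(k+1)(n_0+x)$ at every stage $n>n_0$. So there are infinitely many punishing stages, and the $j$-th of them precedes stage $(k+1)(n_0+j)$. Since $2^{-B(n)}$ is nonincreasing and not summable, its sum along an arithmetic progression is infinite. This contradicts (5).

*Every seed suffers in every phase.* Call a stage *bad* for a seed if the seed makes a trial and the stage is punishing, or if it plays in $A_0$ and the stage is quiet. There are two cases.

- The seed makes $kn_0$ trials in phase $k$. When it completes them, it has played outside $A_0$ in at least $kn_0$ bad stages and in at most $n_0$ other stages.
- The seed makes fewer trials. Then it is live throughout, and plays in $A_0$ at every quiet stage. At the end of the phase it has played in $A_0$ in at least $y\ge k(n_0+x)$ bad stages and in at most $n_0+x$ other stages.

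Let $R_n^a$ and $N_n^a$ refer to the alternative $(g_{a,\beta(a)},I_a)$. Define $\widetilde R_n^a$ like $R_n^a$, with $q$ in place of the realized state at punishing stages. A bad stage at which $a$ is played adds at least $\delta$ to $\widetilde R^a$, and any stage adds at least $-1$.

For each seed one of the two cases occurs for infinitely many $k$. Hence, for $C=A_0$ or $C=A\setminus A_0$,
$$\sum_{a\in C}N^a_n\to\infty\qquad\text{and}\qquad\limsup_n\frac{\sum_{a\in C}\widetilde R^a_n}{\sum_{a\in C}N^a_n}\ge\delta .$$
Actions played finitely often do not affect this limit. So some $a$ satisfies $N^a_n\to\infty$ and $\limsup\widetilde R^a_n/N^a_n\ge\delta$.

*Fixing the sequence.* Nature's rule defines a distribution over sequences $\omega$ that does not depend on the seed. For a fixed seed, $R_n^a-\widetilde R_n^a$ is a martingale under this distribution. Its increments are bounded by 2 and vanish unless $a_n=a$, an event determined by the earlier states.

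Dividing the increments by $\max\{1,N^a_n\}$ gives an $L^2$-bounded martingale. By Kronecker's lemma, $R^a_n-\widetilde R^a_n=o(N_n^a)$ almost surely on $\{N^a_n\to\infty\}$. Fubini's theorem now provides one sequence $\omega$ at which almost every seed has regret $\delta$ against some $(g_{a,\beta(a)},I_a)$. ∎

### 8.2 Theorem 2

For this subsection and the next, choose $\gamma\in(0,1]$ and, for each action $a$, a state $\theta(a)$ and an action $\beta(a)$ with
$$u(\theta(a),\beta(a))-u(\theta(a),a)\ge\gamma .$$
This is possible because no action is dominant.

Fix an integer $K\ge4/\gamma$. Since $\sum2^{-B(n)}/n$ diverges, so does $\sum_i2^{-B(K^i)}$. We can therefore choose cylinders $C_i$ of length $B(K^i)$ such that every seed belongs to infinitely many of them. To do so, place them consecutively in lexicographic order, and start again whenever all seeds are covered. They fit because their lengths are nondecreasing.

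For $K^{i-1}<n\le K^i$, all the seeds in $C_i$ take the same action $a_n$. Let $\omega_n=\theta(a_n)$. At stage $K^i$, the total regrets of such a seed against the alternatives $(g_{a,\beta(a)},\mathbf 1)$, $a\in A$, add up to at least
$$\gamma(K^i-K^{i-1})-K^{i-1}\ge\gamma K^i/2 .$$
So every seed has regret $\gamma/(2|A|)$ against one of them. ∎

**Remark 4.** In the matching problem, with $K=4$, a seed in $C_i$ has average payoff at most $1/4$ at stage $4^i$, while some constant action earns at least $1/2$. In this problem the condition of Theorem 2 is thus necessary for Hannan's theorem as well.

### 8.3 Theorem 3

Suppose that $\sum2^{-B(n)}/L_k(n)=\infty$. We construct $k+1$ predictable alternatives, each of which replaces every action $a$ by $\beta(a)$. Implicit constants depend only on $k$ and $|\Omega|$.

The basic step is the familiar one of playing against the plurality of a set of pure strategies. The set is thereby split into smaller sets, and each alternative is responsible for one range of sizes.

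*The alternatives.* Read one fixed state as the bit 1 and the others as 0. (There are at least two states, since no action is dominant.) The alternatives parse the sequence of states as commands that manage a stack of *groups*. A group is a set of action sequences. Two bits specify one of four commands.

- *Wait:* do nothing.
- *Reset:* let the stack consist of the single group of all action sequences.
- *Discard:* remove the top group.
- *Attack:* read a level $j\le k+1$ and a length $\ell$, both in unary, and remove the top group $C$. The next $\ell$ stages are attack stages. A member of $C$ *escapes* at the first attack stage $t$ with $\omega_t\ne\theta(a_t)$. Let $C_i$ consist of those that escape at the $i$-th attack stage. Then read $\ell$ more bits, which say which of $C_1,\dots,C_\ell$ are put on the stack.

Alternative $j$ is active exactly at those attack stages of level $j$ at which the actual play belongs to $C$ and has not escaped earlier in that attack. After an invalid command, all the alternatives remain inactive. Membership in a group on the stack is determined by the past, so these alternatives are predictable.

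We identify a group with the set of seeds whose plays belong to it. At an attack stage, nature chooses the value of $\theta(a_t)$ that has the greatest mass among the seeds of $C$ that have not yet escaped. Thus
$$P(C_i)\le(1-1/|\Omega|)\,P(C). \tag{6}$$
Nature puts exactly the nonempty $C_i$ on the stack. The seeds of $C$ that never escape are called *beaten*.

*Windows.* For $n$ a power of two, the *window* of $n$ consists of the stages in $(n,2n]$. Its *cells* are the $M=2^{B(2n)}$ cylinders of length $B(2n)$. Every group created by stage $2n$ is a union of cells, and its *size* is their number.

Call the window *usable* if $M\le n(\log n)^2$. By Cauchy condensation, the sum of $n/(ML_k(n))$ over all windows diverges. The unusable windows contribute a finite amount. Hence
$$\sum_{\text{usable windows}}\frac n{M\,L_k(n)}=\infty. \tag{7}$$
In a usable window put
$$\rho_0=n^2,\qquad\lambda_j=\log\rho_{j-1}\ \ (1\le j\le k+1),\qquad\rho_j=\lambda_j^6\ \ (1\le j\le k),\qquad\rho_{k+1}=0 .$$
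For large $n$, the $\rho_j$ decrease, $M\le\rho_0$, and $\lambda_j$ is of order $L_j(n)$.

*A phase.* Given the first $n_0$ states and $\varepsilon>0$, nature resets the stack and waits until $n$ is large enough for the estimates below. In each subsequent usable window it repeatedly attacks the top group. A group with size in $(\rho_j,\rho_{j-1}]$ is attacked at level $j$, with length $\lceil\lambda_j^2\rceil$. The whole command takes $O(\lambda_j^2)$ stages. If the stack becomes empty, the phase ends.

Otherwise, nature begins no new attack after stage $3n/2$. It then discards the groups on the stack that were created by attacks of level at least 2, and waits for the next usable window. These groups lie at the top of the stack, and are disjoint subsets of one group of size at most $\rho_1$. So at most $\rho_1$ cells are discarded, and all this is completed before stage $2n$.

*Beaten seeds have regret.* A seed attacked in the current window has undergone only $O(\lambda_j)$ attacks of level $j$ in the entire phase. For $j=1$ this follows from (6), because all the groups that contained it have mass at least $1/M$. For $j\ge2$, the discarding ensures that all these attacks occurred in the current window. The sizes of the groups attacked were between 1 and $\rho_{j-1}$, so (6) applies again.

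In each attack, every active stage has regret at least $\gamma$, except possibly the stage of escape. Consider a seed just beaten at level $j$. Alternative $j$ has been active at least $\lambda_j^2$ times, and at most $n_0+O(\lambda_j)$ of its active stages have regret below $\gamma$. For large $n$ it therefore satisfies, at that moment,
$$N\ge1/\varepsilon\qquad\text{and}\qquad R/N\ge\gamma-\varepsilon. \tag{8}$$

*Almost all the mass is beaten.* Consider a usable window in which the stack is not emptied. At least $n/2-O(1)$ of its stages are spent on attack commands. Let $Q$ be the number of cells attacked in it at some level $j\ge2$. Each cell takes part in $O(\lambda_j)$ attacks of level $j$, and each such attack involves more than $\rho_j$ cells. The time spent is therefore

- $O(M\lambda_1^3/\rho_1)=O(n/\log n)$ at level 1;
- $O(Q\lambda_j^3/\rho_j)=O(Q)$ at each level $2\le j\le k$;
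- $O(Q\lambda_{k+1}^3)$ at level $k+1$.

It follows that $n=O(Q\lambda_{k+1}^3)$. Each of the $Q$ cells is beaten or discarded in this window. Since $\lambda_{k+1}^3=o(L_k(n))$, for large $n$ the number beaten is at least
$$Q-\rho_1\ge n/L_k(n)\ge\rho_1/\varepsilon .$$
So the window beats a mass of at least $n/(ML_k(n))$, and discards at most $\varepsilon$ times the mass that it beats.

Beaten seeds leave the stack, so the sets beaten in different windows of the phase are disjoint. By (7) the phase must end. At that point every seed has been beaten or discarded, and the discarded mass is at most $\varepsilon$.

*Conclusion.* Run successive phases with $\varepsilon=1/2,1/4,\dots$. This defines a fixed sequence $\omega$. By the Borel–Cantelli lemma, almost every seed is beaten in all but finitely many phases, and hence infinitely often at one level $j$. By (8), it has regret $\gamma$ against alternative $j$. ∎

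## 9. Final Remarks

### 9.1 Arbitrary Mixtures

A lower bound of nearly the same size as in Theorem 1 holds without fair coins. Suppose that no action is dominant. Take any distribution over a set of pure strategies that has at most $M(n)$ distinct restrictions to the first $n$ stages, and use these pure strategies as the seeds in Section 8.1.

At stage $n$ of phase $k$ we have $x\le kn_0M(n)$. If the phase never ends, then $n<(k+1)(n_0+kn_0M(n))$ for all $n>n_0$. So if $\liminf M(n)/n=0$, every phase ends and the rest of the proof applies. Conditional no-regret thus requires at least linearly many pure strategies, whatever their weights. By Theorem 2, $O((\log n)^{1+\varepsilon})$ of them suffice for the unconditional version.

### 9.2 Calibration

Lehrer notes that his theorem can also be derived from calibration with many checking rules (Sandroni, Smorodinsky and Vohra, 2003). The lower bound travels in the opposite direction.

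Consider forecasts of a binary state, and two checking rules: one selects the stages with forecast at least $1/2$, and the other selects the rest. Suppose that at every sequence, almost surely, the average forecast error tends to zero along each rule that selects infinitely many stages. Then best replies to the forecasts satisfy (c) of Theorem 1 in the matching problem. The forecaster's budget must therefore satisfy $\sum2^{-B(n)}<\infty$.

### 9.3 A Reacting Opponent

The constructions rely on the sequence of states being fixed. In the matching problem, an opponent who sees the actions can contradict the majority of the seeds consistent with the history. Each correct guess then at least halves their mass, so there are at most $B(n)$ correct guesses in $n$ stages. The small budgets obtained here therefore give no guarantee against such an opponent.

### 9.4 Open Questions

Theorem 3 concerns countable sets. For arbitrary distributions over predictable alternatives, its condition is necessary and that of Theorem 1 is sufficient, but we have not determined the exact condition. Also, a budget bounds the number of tosses along every play. We have not determined the thresholds when only the expected number is bounded.
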